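# Bayesian abstract fuzzy economies with a measure space of agents: the games that always have an equilibrium, and a converse for random variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privately informed agents, who form a measure space, choose among finitely many actions. The cost of an action is a private term plus a continuous function $F$ of the realised distribution of actions. We determine all $F$ for which an equilibrium exists under every information structure and all private terms. They are the monotone games, the supermodular games and one explicit family of single-index games. We also determine all $F$ for which fuzzy (approximate) equilibria always exist at every level. This adds the potential games and two larger single-index families. For every other $F$, some economy has mean regret bounded away from zero. As an application, we find all continuous operators whose random variational inequalities are solvable under arbitrary private information.

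**Keywords:** Bayesian fuzzy equilibrium, measure space of agents, incomplete information, monotone games, supermodular games, random variational inequalities.

**AMS Subject Classification:** 91A07, 91A27, 47J20, 47H10.

## 1. INTRODUCTION

Abstract economies go back to Debreu [4], and games with a measure space of agents to Schmeidler [18]. Yannelis [24] combined the two with private information. Patriche [16] gave a fuzzy version of this model and applied it to random quasi-variational inequalities with monotone mappings.

These last two works seek existence with no restriction on what the agents know. Their fixed point arguments need continuity, in each state, for the weak topology on strategy profiles. This generally fails when costs depend on what the population does in the realised state. The difficulty is real: Simon [19] found a Bayesian game with no measurable equilibrium, Hellman [10] one with no interim approximate equilibrium, and Simon and Tomkowicz [20] one with no ex ante approximate equilibrium.

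Existence can be restored by restricting the information [11]–[13] or the payoffs. Results of the second kind cover monotone games (Ui [22]), supermodular games (Van Zandt [23]; see [1] for large games) and games with a concave potential (Einy and Haimanko [6]). For linear best replies, Miyashita and Ui [14] also give a necessary condition for unique solvability under all information structures. To our knowledge, the payoffs that guarantee existence have not been characterised.

We first solve this problem for all continuous population games with finitely many actions, both for exact equilibria (Theorem 1) and for fuzzy equilibria (Theorem 2). No smoothness or genericity is assumed. Apart from explicit single-index families, the answers involve only the three classical classes of population games [17]: monotone, supermodular and potential games. Non-existence therefore occurs in very ordinary games. Pure coordination on three actions may have no equilibrium. Rock–paper–scissors may have no approximate equilibrium as soon as a loss outweighs a win.

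We then apply Theorem 1 to random variational inequalities. The monotonicity assumed in [16] turns out to be necessary for solvability under arbitrary information, with a single one-dimensional exception (Theorem 3).

The main work is to build counterexamples from an arbitrary $F$ outside the listed classes. A duality argument turns the failure of monotonicity into a finite network of agents with positive feedback. Such networks allow $F$ to simulate equations with no measurable solution. Three borrowed ideas supply these equations: Tsirelson's equation in discrete time [25], the parity rule of [20], and a min–max construction of Bernasconi and Castiglioni [2].

Section 2 fixes the terminology. Section 3 contains the model and the two classifications. Section 4 treats variational inequalities. The classical theorems that we use are stated in the Appendix.

## 2. NOTATION AND DEFINITIONS

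Let $A$ be a finite set of at least two actions. Let $\Delta\subset\mathbb R^A$ be the simplex with vertices $e_a$, and let $E=\{y\in\mathbb R^A:\sum_a y_a=0\}$. We write $\operatorname{clip}$ for the projection of $\mathbb R$ onto $[-1,1]$. The $\varepsilon$-cut of a fuzzy set $P:A\to[0,1]$ is $(P)_\varepsilon=\{a:P(a)\ge\varepsilon\}$.

A *game* is a continuous map $F:\Delta\to\mathbb R^A$, where $F_a(m)$ is the cost of $a$ when the distribution of actions is $m$. Only cost differences matter. We therefore regard $F(m)$ as a linear form on $E$, and read all identities involving $F$ in this sense.

**Definition 1.** A *switch* is a vector $v=e_b-e_a$ with $a\ne b$. It is *insensitive* if $\langle F,v\rangle$ is constant, *neutral* if $F$ is constant on every segment parallel to $v$, and *effective* if it is neither.

Insensitivity and neutrality define equivalence relations on $A$. If an equivalence relation has at least two classes, the switches between inequivalent actions span $E$.

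**Definition 2.** The game $F$ is

1. *monotone* if $\langle F(m)-F(m'),m-m'\rangle\ge0$ for all $m,m'$;
2. *supermodular* if $A$ can be linearly ordered so that, for all effective upward switches $v,v'$, the function $\langle F,v\rangle$ is nonincreasing in the direction $v'$;
3. a *potential game* if it is the gradient of a function on $\Delta$;
4. a *single-index game* if $F(m)=F^0+h(\langle w,m\rangle)u$, where $F^0,u,w\in\mathbb R^A$ and $h:\mathbb R\to\mathbb R$ is bounded and continuous.

When every switch is effective, item 2 is the usual notion [17]. For a single-index representation we consider two conditions:

**(H)** $h$ is nondecreasing.

**(O)** $(u_a-u_b)(w_a-w_b)\ge0$ for all $a,b$.

For example, $w_a$ may be the congestion caused by $a$, and $u_a$ the exposure of $a$ to congestion.

Let $p$ be a smooth probability density with compact support in the relative interior of $\Delta$. The function $f_p(y)=\int F(m+y)p(m)\,dm$ is smooth near $0\in E$. Put
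$$J_p(v,y)=\langle Df_p(0)y,v\rangle\qquad(v,y\in E),$$
and let $\mathcal J$ be the set of these bilinear forms.

**Lemma 1.** *In the following statements, conditions on $J$ are required for all $J\in\mathcal J$.*

*(a) $\langle F,v\rangle$ is nonincreasing in the direction $y$ if and only if $J(v,y)\le0$. In particular, a switch $v$ is insensitive if and only if $J(v,\cdot)=0$, and neutral if and only if $J(\cdot,v)=0$.*

*(b) $F$ is monotone if and only if $J(y,y)\ge0$ for all $y$. It is a potential game if and only if $J$ is symmetric.*

*(c) For nonconstant $u,w$, the game is single-index with these vectors if and only if $J(v,y)=\kappa_J\langle u,v\rangle\langle w,y\rangle$ for some number $\kappa_J$. One can choose $h$ nondecreasing if and only if $\kappa_J\ge0$.*

*Proof.* The forms $J_p$ are the values of the distributional derivative of $F$ on normalised nonnegative test functions. The statements are the usual derivative criteria on the convex relative interior of $\Delta$, extended to $\Delta$ by continuity. In (c), the formula for $J$ says that $F$ varies only along $u$ and is constant on each slice $\langle w,m\rangle=\text{const}$. □

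**Lemma 2.** *If the switch $v$ is not insensitive and the switch $v'$ is not neutral, there are an effective switch $v''$ and $J,J'\in\mathcal J$ with $J(v,v'')J'(v'',v')\ne0$.*

*Proof.* Choose $J,J'$ with $J(v,\cdot)\ne0$ and $J'(\cdot,v')\ne0$. The switches $v''$ with $J'(v'',v')\ne0$ span $E$, so one of them has $J(v,v'')\ne0$. It is effective by Lemma 1. □

**Lemma 3.** *Let $U\neq0$ and $W$ be linear maps from $E$ to a vector space. Suppose that $Uv$ and $Wv$ are linearly dependent for every switch $v$. Then $W$ is a multiple of $U$, or the images of both lie in one line.*

*Proof.* Fix $o\in A$. Write the pair $(U(e_a-e_o),W(e_a-e_o))$ as a tensor $p_a\otimes q_a$ with $p_a\in\mathbb R^2$. The difference of two of these tensors has rank at most one. Hence any two nonzero ones have parallel first factors or parallel second factors. If every pair in a set is related by one of two equivalence relations, then one of the relations has a single class. So all first factors are parallel, or all second factors are. These are the two alternatives. □

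## 3. EQUILIBRIUM EXISTENCE FOR BAYESIAN ABSTRACT FUZZY ECONOMIES

### 3.1. THE MODEL WITH A MEASURE SPACE OF AGENTS

Let $(T,\tau,\nu)$ and $(\Omega,\mathcal F,\mu)$ be probability spaces of agents and states. Agent $t$ observes a signal $s(t,\omega)$, where $s$ is jointly measurable. Let $\mathcal G$ be the $\sigma$-algebra on $T\times\Omega$ generated by $(t,\omega)\mapsto(t,s(t,\omega))$. We write $\mathbb E$ for expectation under $\nu\otimes\mu$.

**Definition 3.** An *economy over $F$* consists of these data together with

1. a $\mathcal G$-measurable constraint mapping $X$, whose values are nonempty subsets of $A$, called *menus*;
2. a bounded $\mathcal G$-measurable private cost $\theta:T\times\Omega\to\mathbb R^A$.

A *profile* is a $\mathcal G$-measurable map $x:T\times\Omega\to\Delta$ with $x(t,\omega)$ supported in $X(t,\omega)$. Let $S_X$ be the set of profiles. The aggregate, the interim cost and the regret of $x$ are
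$$\bar x(\omega)=\int_Tx(t,\omega)\,d\nu,\qquad g^x=\theta+\mathbb E[F(\bar x)\mid\mathcal G],\qquad r^x=\max_{a\in X}\langle g^x,x-e_a\rangle .$$
Thus agents take the aggregate as given. The random fuzzy preference mapping is
$$P(t,\omega,x)(a)=\min\{1,\langle g^x,x-e_a\rangle^+(t,\omega)\}.$$

**Definition 4.** A profile $x$ is an *equilibrium* if $r^x=0$ a.e. Following [16], it is a *fuzzy equilibrium at level* $\varepsilon\in(0,1]$ if $X(t,\omega)\cap(P(t,\omega,x))_\varepsilon=\emptyset$ a.e., that is, if $r^x<\varepsilon$ a.e.

### 3.2. THE CLASSIFICATION AND THE EXISTENCE PROOFS

**Theorem 1.** *Every economy over $F$ has an equilibrium if and only if $F$ is monotone, or supermodular, or has a single-index representation satisfying both (H) and (O).*

**Theorem 2.** *The following are equivalent.*

*(i) Every economy over $F$ has a fuzzy equilibrium at every level.*

*(ii) In every economy over $F$, $\inf_{x\in S_X}\mathbb E\,r^x=0$.*

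*(iii) $F$ is monotone, or supermodular, or a potential game, or has a single-index representation satisfying at least one of (H) and (O).*

In all the counterexamples for both theorems, $T$ is the Lebesgue interval and each menu has at most two actions.

*Proof of sufficiency in Theorems 1 and 2.* The set $S_X$ is closed, bounded and convex in $L^2$, and $x\mapsto g^x$ is continuous on it. For profiles $x,y$,
$$\mathbb E\langle g^x,y-x\rangle=\mathbb E\langle\theta,y-x\rangle+\int\langle F(\bar x),\bar y-\bar x\rangle\,d\mu. \tag{1}$$
A profile $x$ is an equilibrium exactly when (1) is nonnegative for all $y$.

*Step 1: monotone games.* By (1), the map $x\mapsto g^x$ is monotone. Theorem A gives an equilibrium, as in [22].

*Step 2: potential games.* Let $F=\nabla\Pi$. Apply Theorem C to $\mathbb E\langle\theta,x\rangle+\int\Pi(\bar x)\,d\mu$ on $S_X$ with the $L^1$ metric. It gives $x$ such that
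$$\mathbb E\langle g^x,y-x\rangle\ge-\varepsilon\,\mathbb E|y-x|_1\quad\text{for all }y\in S_X.$$
Let $y$ be a best reply on $\{r^x>2\varepsilon\}$ and equal to $x$ elsewhere. Since $|y-x|_1\le2$, that set is null.

*Step 3: supermodular games.* In each menu, keep only one cheapest action from each insensitivity class. This choice does not depend on the profile. Any two remaining actions differ by a neutral or an effective switch.

The neutrality classes are intervals of the reduced menu. Otherwise there are effective upward switches $v,v'$ whose sum is neutral. For every effective upward $v''$, the numbers $J(v'',v)$ and $J(v'',v')$ are nonpositive and sum to zero. Both then vanish, contrary to Lemma 2.

The pure profiles that always choose the top action of a neutrality class form a complete lattice, modulo null sets. For such a profile $x$, let $b(x)$ be the largest best reply, and let $b^+(x)$ be the top of its class.

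If $x\le x'$, then $\bar x'-\bar x$ is a nonnegative combination of effective upward switches. By Lemma 1, $\langle g^{x'},v\rangle\le\langle g^x,v\rangle$ for each effective upward $v$. If $b(x')$ lay in a lower class than $b(x)$, then $b(x)$ would be a larger best reply to $x'$, which is impossible. So $b^+$ is order preserving, and Theorem B gives $x=b^+(x)$. The profiles $x$ and $b(x)$ differ by neutral switches, so they have the same interim costs. Hence $b(x)$ is an equilibrium.

*Step 4: single-index games with (O).* Absorb $F^0$ into $\theta$. The interim cost of $a$ is $\theta_a+q^xu_a$, where $q^x=\mathbb E[h(\langle w,\bar x\rangle)\mid\mathcal G]$. In the spirit of [5], we compare $F$ with
$$\tilde F(m)=h(\langle w,m\rangle)w.$$
This is a potential game, and it is monotone under (H).

Consider the lower envelope $q\mapsto\min_{a\in X}(\theta_a+qu_a)$ on a nondegenerate compact interval containing the range of $h$. Let $a_0,\dots,a_k$ give its successive linear pieces, with breakpoints $q_1<\dots<q_k$. These can be chosen measurably. The numbers $u_{a_j}$ strictly decrease, so the $w_{a_j}$ do not increase. Restrict the menu to these actions, and put
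$$\tilde\theta_{a_0}=0,\qquad \tilde\theta_{a_j}-\tilde\theta_{a_{j-1}}=q_j(w_{a_{j-1}}-w_{a_j}).$$
At $q=q^x$, the cost of passing from $a_{j-1}$ to $a_j$ is $(q_j-q)(u_{a_{j-1}}-u_{a_j})$ for $(F,\theta)$. It is $(q_j-q)(w_{a_{j-1}}-w_{a_j})$ for $(\tilde F,\tilde\theta)$.

Given a profile, replace each action by the $(F,\theta)$-cheapest one with the same value of $w$. This changes neither $q^x$ nor the regret for $(\tilde F,\tilde\theta)$. Suppose that a resulting action $a_j$ is not optimal for $(F,\theta)$, and say it lies after the optimal ones. Then $w_{a_{j-1}}>w_{a_j}$. Its regret for $(\tilde F,\tilde\theta)$ is at least $(q_j-q)(w_{a_{j-1}}-w_{a_j})$. Its regret for $(F,\theta)$ is at most $(q_j-q)(\max u-\min u)$. The other side is symmetric.

So the regret for $(F,\theta)$ is at most a constant, depending only on $u,w$, times the regret for $(\tilde F,\tilde\theta)$. Step 2 gives fuzzy equilibria. Under (H), Step 1 gives an equilibrium.

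*Step 5: single-index games with (H).* Again absorb $F^0$ into $\theta$. Let $\ell(q)$ be the mixture on the menu with weights proportional to $\exp(-(\theta_a+qu_a)/\varepsilon)$. Its regret at $q$ is at most $\varepsilon\log|A|$. The functions $\phi(q)=\langle w,\ell(q)\rangle$ are bounded and Lipschitz, uniformly in $(t,\omega)$. Choose $L>0$ such that $\psi(q)=\phi(q)+Lq$ has derivative at least $1$.

On $L^2(\mathcal G)$, the map $\Gamma(\xi)=\mathbb E[h(\bar\xi)\mid\mathcal G]$ is the gradient of the convex functional $H(\xi)=\int_\Omega\int_0^{\bar\xi}h\;d\mu$. By Theorem D, its Moreau envelope $H_L$ has a gradient $q(\zeta)$ satisfying $q(\zeta)=\Gamma(\zeta-Lq(\zeta))$.

Choose $R$ such that $|\psi(q)|<R$ whenever $|q|\le\sup|h|$. Apply Theorem C, with the $L^1$ metric, to
$$\zeta\mapsto\mathbb E\int_0^\zeta\psi^{-1}-H_L(\zeta)\qquad\text{on }\{|\zeta|\le R\}.$$
The gradient $\psi^{-1}(\zeta)-q(\zeta)$ is positive where $\zeta=R$ and negative where $\zeta=-R$. As in Step 2, for any $\eta>0$ we obtain $\zeta$ with $|\psi^{-1}(\zeta)-q|\le\eta$ a.e., where $q=q(\zeta)$.

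Consequently $\zeta-Lq-\phi(q)=\zeta-\psi(q)$ is uniformly $O(\eta)$. Since $h$ is uniformly continuous on bounded sets, $|q-\Gamma(\phi(q))|\le\varepsilon$ a.e. for small $\eta$. The profile $x=\ell(q)$ has $q^x=\Gamma(\phi(q))$. Its regret is therefore at most $\varepsilon(\log|A|+\max u-\min u)$. □

Clearly (i) implies (ii). The rest of this section proves the two necessity statements.

### 3.3. FINITE NETWORKS

A *walk* consists of switches $v_0,\dots,v_k$, with $k\ge2$, and forms $J_1,\dots,J_k\in\mathcal J$. It is *closed at $v$* if $v_0=v_k=v$. Its forward and backward gains are
$$\beta=\prod_{l=1}^k\bigl(-J_l(v_{l-1},v_l)\bigr),\qquad \beta'=\prod_{l=1}^k\bigl(-J_l(v_l,v_{l-1})\bigr).$$
Concatenation multiplies gains, and reversal exchanges them. In a supermodular game every closed walk has $\beta\ge0$. Indeed, if $\beta\neq0$, all its switches are effective, and changing the sign of a switch does not change $\beta$. Part (a) below is the converse, a form of Harary's balance criterion [9].

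**Lemma 4.** *Let $v$ be effective, and suppose that $F$ is not supermodular.*

*(a) Some closed walk at $v$ has $\beta<0$.*

*(b) If $F$ is also neither a potential game nor single-index, the pairs $(\beta,\beta')$ of closed walks at $v$ generate $\mathbb R^2$ as a convex cone.*

*Proof.* (a) Suppose not. By Lemma 2, each effective $v'$ is joined to $v$, in both directions, by walks with nonzero forward gain. All these gains have the same sign. Call $v'$ positive if this sign is positive. Exactly one of $\pm v'$ is positive.

For positive $v',v''$, a closed walk through the step $(v',v'')$ shows that $J(v',v'')\le0$ for every $J$. If positive switches $v_1,\dots,v_k$ summed to zero, then $J(v',v_1)$ would vanish for every effective $v'$ and every $J$, contrary to Lemma 2. So the positive switches form an acyclic relation on $A$. Any linear extension of it makes $F$ supermodular, a contradiction.

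(b) We first find a closed walk with $\beta\ne\beta'$. Suppose there is none. For each effective $v'$, fix a walk from $v$ to $v'$ with $\beta\ne0$. Closing it shows that $\beta'\ne0$. Put $\alpha_{v'}=\beta/\beta'$. Follow the walk to $v'$, take one step to $v''$, and return along the reversed walk to $v''$. Equality of the two gains gives
$$\alpha_{v'}J(v',v'')=\alpha_{v''}J(v'',v') \tag{2}$$
for all effective $v',v''$ and all $J$.

Define
$$Uy=(J(y,v''))_{J,v''},\qquad Wy=(\alpha_{v''}J(v'',y))_{J,v''},$$
where $v''$ ranges over the effective switches. The switches that are not insensitive span $E$, and each is effective or neutral. Hence $\ker U$ is the common left kernel of $\mathcal J$. Likewise, $\ker W$ is the common right kernel.

By (2), $Wv'=\alpha_{v'}Uv'$ for effective $v'$. For any other switch, $Uv'$ or $Wv'$ vanishes. So Lemma 3 applies. If $W=\alpha U$, then every $\alpha_{v'}$ equals $\alpha$, and every switch that is not insensitive is effective. Then (2) makes every $J$ symmetric. If instead $U$ and $W$ have rank one, every $J$ is a multiple of one fixed product $u\otimes w$. By Lemma 1, both cases are excluded.

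The cone in question is closed under coordinatewise products and under exchange of coordinates. Take a pair with $\beta<0$. If $\beta'\le0$, add the exchanged pair. If $\beta'>0$, multiply by it. In either case the cone contains $(-1,-1)$, and hence $(1,1)$. Together with a pair having $\beta\ne\beta'$ and its exchange, these generate $\mathbb R^2$. □

A *network* has finitely many nodes $i$, each carrying a switch $v_i$, and a finite list of *meetings*. A meeting is a set $M$ of nodes with a weight $\pi_M>0$ and a density $p_M$ as in Section 2. For small node values $z=(z_i)$, the *force* on $i$ is
$$\Phi_i(z)=\sum_{M\ni i}\pi_M\Bigl\langle f_{p_M}\Bigl(\sum_{j\in M}z_jv_j\Bigr)-f_{p_M}(0),\,v_i\Bigr\rangle .$$
The matrix $B=D\Phi(0)$ has entries $B_{ij}=\sum_{M\ni i,j}\pi_MJ_{p_M}(v_i,v_j)$.

A point of a product of intervals is *balanced* under given forces if a force is positive only at a lower endpoint and negative only at an upper endpoint.

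A *link* is a network with two distinguished nodes, its *terminals*, which share no meeting. Each other node, called *inner*, belongs to some meeting and has a number $d_i>0$. We require the inner block of $B$, plus $\operatorname{diag}(d_i)$, to be a P-matrix (see Theorem E).

Fix a small $\delta>0$. For sufficiently small terminal values, the implicit function theorem solves the inner equations $d_iz_i+\Phi_i(z)=0$ smoothly, with $|z_i|<\delta$. This solution is the only point of the cube $\{|z_i|\le\delta\}$ that is balanced under the forces $d_iz_i+\Phi_i(z)$. Indeed, the difference $y$ of two balanced points satisfies $y_i(\bar By)_i\le0$ for all $i$. Here $\bar B$ is the mean inner Jacobian between the two points, which is a P-matrix for small $\delta$. Theorem E gives $y=0$.

The resulting forces on the terminals form the *response* $R=(R^1,R^2)$ of the link. It is a smooth function of the two terminal values, with $R(0)=0$, and $DR(0)$ is the Schur complement of the inner block. Scaling all weights and all $d_i$ scales the response. Gluing links along their terminals adds their responses.

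A walk gives a link with nodes $0,\dots,k$, terminals $0$ and $k$, meetings $\{l-1,l\}$ of weight one, and large $d_i$. Its matrix is tridiagonal, so
$$\bigl(\partial_2R^1(0),\partial_1R^2(0)\bigr)=-(\beta,\beta')/D, \tag{3}$$
where $D>0$ is the determinant of the inner block, including the $d_i$.

An *amplifier* for $v$ is a link whose terminals carry $v$, whose second terminal belongs to no meeting, and which has $\partial_1R^1(0)<0$.

**Lemma 5.** *Suppose that $F$ is not monotone and has no single-index representation satisfying both (H) and (O). Then some effective switch has an amplifier.*

*Proof.* Let $V$ contain one of each pair $\pm v$ of switches that are not insensitive. Since $F$ is not constant, $V$ spans $E$. For $n\in\mathbb R^V$ put
$$y_n=\sum_{v}n_vv,\qquad q(n,J)=\bigl(n_vJ(v,y_n)\bigr)_{v\in V}.$$
We claim that some convex combination of the vectors $q(n,J)$, with $n$ integral and $J\in\mathcal J$, has all coordinates negative.

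Otherwise, separation gives $\alpha\in\mathbb R^V_+\setminus\{0\}$ such that
$$J\Bigl(\sum_v\alpha_vn_vv,\;y_n\Bigr)\ge0$$
for all $J$ and all integral $n$. By homogeneity and continuity this holds for all real $n$. Let $E_0$ be the common left kernel of $\mathcal J$. If $y_{n'}=0$, then replacing $n$ by $n+tn'$, with $t\in\mathbb R$, shows that $\sum_v\alpha_vn'_vv\in E_0$.

Let $U:E\to E/E_0$ be the quotient map. We have shown that $Wv=\alpha_vUv$, for $v\in V$, defines a linear map $W:E\to E/E_0$, and that $J(Wy,y)\ge0$. Apply Lemma 3.

If $W$ is a multiple of $U$, the multiple is positive, and $F$ is monotone. Otherwise $E/E_0$ is a line. Write $U=\langle u,\cdot\rangle$ and $W=\langle w,\cdot\rangle\neq0$. Then (O) holds. Moreover, $J(v,y)=\langle u,v\rangle j(y)$ for a linear form $j$ with $\langle w,y\rangle j(y)\ge0$ for all $y$. So $j$ is a nonnegative multiple of $w$, and (H) holds by Lemma 1. Both cases are excluded, which proves the claim.

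Fix such a combination $\sum_l\pi_lq(n^l,J_l)$ and an integer $k\ge\max|n^l_v|$. For each $v\in V$, take $k$ nodes carrying $v$ and $k$ nodes carrying $-v$. For each $l$ and each sign $\epsilon$, consider all sets consisting of $|n^l_v|$ nodes carrying $\epsilon\operatorname{sgn}(n_v^l)v$, for every $v$. Make these sets meetings, with the density that defines $J_l$, and divide the weight $\pi_l$ equally among them. For a node $i$ carrying $\pm v$,
$$(B\mathbf 1)_i=\frac1k\sum_l\pi_l\,q(n^l,J_l)_v<0 .$$

Thus $B$ plus a positive diagonal matrix is singular. Expanding the determinant shows that $B$ has a negative principal minor. Choose a minimal set $I$ with $\det B_I<0$, and delete all other nodes from the meetings.

Make one node of $I$ the first terminal, and add an idle second terminal. Give the remaining nodes a common small $d>0$. By minimality, the inner block plus $d$ times the identity is a P-matrix. The full determinant on $I$ remains negative, so the Schur complement is negative. Finally, the terminal's row and column in $B_I$ are nonzero, so its switch is effective. □

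### 3.4. ECONOMIES WITHOUT EQUILIBRIUM

Let $(N,\lambda)$ be a finite measure space, whose points we call *sites*. A measurable map $\sigma$ from a finite measure space $(K,\lambda')$ to $N$ is *admissible* if $\sigma_*\lambda'\le C\lambda$ for some constant $C$. Its transfer operator
$$\mathcal Tg=\frac{d\,\sigma_*(g\lambda')}{d\lambda}$$
is bounded on both $L^1$ and $L^\infty$.

A *scheme* assigns a switch measurably to each site and has finitely many links. Link $l$ comes with a finite measure space $(K_l,\lambda_l)$ and admissible maps $\sigma_l^1,\sigma_l^2:K_l\to N$. Terminal $j$ must carry the switch of the site $\sigma_l^j(k)$. One should picture a copy of the link joining these two sites for each $k\in K_l$.

We require the total meeting weight at a site,
$$W=\sum_{l,j}\sum_{M\ni\text{ terminal }j}\pi_M\,\mathcal T_l^j1,$$
to be bounded away from zero. Below, this is ensured by attaching an amplifier to every site. For measurable $z:N\to[-\rho,\rho]$, put
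$$\Psi z=\sum_{l,j}\mathcal T^j_l\,R_l^j(z\circ\sigma^1_l,\,z\circ\sigma_l^2).$$

For a force $g\in L^1(\lambda)$, define
$$\operatorname{gap}(z,g)=\sup_{z'}\int g\,(z-z')\,d\lambda,$$
where $z'$ is subject to the same bounds as $z$. The gap vanishes exactly when $z$ is balanced a.e.

**Lemma 6.** *Fix a scheme and a sufficiently small $\rho>0$, the threshold depending only on its links. Let $c:N\times[-\rho,\rho]\to\mathbb R$ be bounded and measurable. Suppose that its derivative in the second variable lies between two positive constants. Then there is an economy over $F$ with the following properties.*

*(a) If it has an equilibrium, then $\operatorname{gap}(z,c(\cdot,z)+\Psi z)=0$ for some $z$.*

*(b) If $\inf_x\mathbb E\,r^x=0$, then the infimum of this gap over $z$ is zero.*

*Proof.* The agents form a disjoint union of intervals with Lebesgue measure. There is a *site group* $[-\rho,\rho]$, a group $[-\delta,\delta]$ for each inner node of each link, and a *background group* that brings the total mass to one. Choose $\delta$, and then $\rho\le\delta$, small enough for Section 3.3. Also make the mass outside the background smaller than every coordinate of every point in the supports of the densities $p_M$.

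A state is a tuple $(l,k,M,m)$, where $M$ is a meeting of link $l$. Its law is proportional to $\pi_M\,\lambda_l(dk)\,p_M(m)\,dm$. In this state the signals and menus are as follows.

- If terminal $j$ belongs to $M$, the site group is active and learns only the site $\sigma_l^j(k)$. At most one terminal belongs to $M$.
- The group of each inner node in $M$ is active and learns only $k$.
- An active group with switch $e_b-e_a$ has the menu $\{a,b\}$.
- Every other group outside the background receives a blank signal and has a fixed one-action menu.
- Background agents learn the state and have one-action menus. These are arranged so that the aggregate equals $m$ when every active group splits evenly. The smallness assumption makes this possible.

Given a profile, define the value $z$ of an active group as its mass on $b$ minus half its total mass. This is a function of the group's signal. The aggregate in the state above is $m+\sum_{j\in M}z_jv_j$.

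Let $\psi$ be defined like $\Psi z$, but with the actual terminal forces $\Phi$ in place of the responses. By Bayes' formula, the conditional expectation of $F_b-F_a$ at site $n$ equals $\psi(n)/W(n)$ plus a bounded term independent of the profile. We can therefore choose bounded private costs so that, for agent $t$ of the site group,
$$g^x_b-g^x_a=\frac{c(n,t)+\psi(n)}{W(n)}.$$
In the same way, for agent $t$ of an inner group $i$, we make this difference equal to $(d_it+\Phi_i)/\sum_{M\ni i}\pi_M$.

In each active group, $b$ is optimal below a threshold $z^*$ and $a$ is optimal above it. This threshold is the unique point of the group's interval balanced under $c(n,z^*)+\psi(n)$, respectively under $d_iz^*+\Phi_i$. The cost differences increase in $t$ at a rate bounded below. Hence the total regret of the group is at least a positive constant times $(z-z^*)^2$.

Along a sequence of profiles with $\mathbb E\,r^x\to0$, it follows that $z-z^*\to0$ in $L^2$, both at sites and at inner nodes. Within one copy of a link, the inner thresholds are continuous functions of finitely many values in a compact cube. When they equal the inner values, the inner nodes are balanced, so the terminal forces equal the response. By compactness, the difference between the terminal forces and the response tends to zero in measure. Thus $\|\psi-\Psi z\|_1\to0$.

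Since $\operatorname{gap}(z^*,c(\cdot,z^*)+\psi)=0$, statement (b) follows. A constant sequence gives (a). □

*Proof of necessity in Theorem 1.* Suppose that $F$ is in none of the three classes. By Lemma 5, some effective switch $v$ has an amplifier. Write $R_0$ for the force on its first terminal. By Lemma 4(a), there is a closed walk at $v$ with negative forward gain. Traversing it twice gives a positive gain. By (3), for each $\epsilon=\pm1$ there is a link whose response $R_\epsilon$ satisfies
$$\epsilon\,\partial_2R^1_\epsilon<0\quad\text{on }[-\rho,\rho]^2,$$
provided $\rho$ is small. We may also assume that $R_0'<0$ on $[-\rho,\rho]$.

The sites are the pairs $(j,\xi)$, with $j\ge1$ and $\xi\in\{\pm1\}^{\mathbb N}$. They all carry $v$. Level $j$ has $2^{-j}$ times the fair coin-tossing measure. The *parent* of $(j,\xi)$ is $(j+1,S\xi)$, where $S$ is the shift. Join each site, as first terminal, to its parent by the link $R_{\xi_1}$.

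On each set $\{\xi_1=\epsilon\}$, the parent map is a measure-preserving bijection onto $\{j\ge2\}$. So a site with $j\ge2$ receives, with weight one, a force from each of its two children. Attach also an amplifier to every site, using the measure $K\lambda$ for a constant $K$.

Let $\chi(z)=\rho\tanh(1+\operatorname{artanh}(z/\rho))$. This Möbius map is an increasing diffeomorphism of $[-\rho,\rho]$. At a site with $\xi_1=\epsilon$, put
$$c(z)=-R^1_\epsilon\bigl(z,\chi^{-1}(\epsilon z)\bigr)-1_{\{j\ge2\}}\sum_{\pm}R^2_\pm\bigl(\pm\chi(z),z\bigr)-KR_0(z).$$
For large $K$, Lemma 6 applies. Suppose that the resulting economy has an equilibrium. We then get a balanced measurable $z$.

At a site with value $z$, parent value $z'$ and children's values $z_\pm$, the total force is
$$R^1_\epsilon(z,z')-R^1_\epsilon\bigl(z,\chi^{-1}(\epsilon z)\bigr)+1_{\{j\ge2\}}\sum_\pm\Bigl[R^2_\pm(z_\pm,z)-R^2_\pm\bigl(\pm\chi(z),z\bigr)\Bigr].$$
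The first difference has the sign of $z-\epsilon\chi(z')$. At level one there is no other term, so balance forces $z=\epsilon\chi(z')$. The sum then vanishes at level two. By induction,
$$z(j,\xi)=\xi_1\,\chi\bigl(z(j+1,S\xi)\bigr)\quad\text{a.e., for every }j.$$

This equation, of Tsirelson's type [25], has no measurable solution. To see this, put
$$y_j=\operatorname{artanh}\bigl(z(j,S^{j-1}\xi)/\rho\bigr)\in[-\infty,\infty],\qquad s_j=\xi_1\cdots\xi_j.$$
Then
$$y_1=s_1+\dots+s_j+s_jy_{j+1}.$$
The signs $s_1,\dots,s_j$ are independent and fair, and they are independent of $y_{j+1}$. Condition on $s_j$ and $y_{j+1}$, and let $j\to\infty$. The probability that a simple random walk lies in an interval of given length tends to zero, uniformly in the position of the interval. Hence $|y_1|=\infty$ a.s.

It follows that $\operatorname{sgn}y_1=s_j\operatorname{sgn}y_{j+1}$. This has conditional mean zero given $\xi_1,\dots,\xi_{j-1}$, for every $j$. Martingale convergence gives $\operatorname{sgn}y_1=0$, a contradiction. □

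### 3.5. ECONOMIES WITHOUT APPROXIMATE EQUILIBRIUM

The *coupling operator* of a scheme is
$$Gz=\sum_l\Bigl[\partial_2R^1_l(0)\,\mathcal T_l^1(z\circ\sigma_l^2)+\partial_1R^2_l(0)\,\mathcal T_l^2(z\circ\sigma_l^1)\Bigr].$$

**Lemma 7.** *Suppose that the switch of every site has an amplifier. Let $b\in L^\infty(\lambda)$. If $\operatorname{gap}(z,Gz+b)$ is bounded away from zero over $|z|\le1$, then some economy over $F$ has $\inf_x\mathbb E\,r^x>0$.*

*Proof.* Uniformly for $|z|\le1$, we have $\Psi(\rho z)=\rho(Gz+az)+O(\rho^2)$ for a bounded function $a$ on $N$. Attach amplifiers with enough weight to make $a\le-1$. This does not change $G$. Put $c(n,t)=-a(n)t+\rho b(n)$. At $\rho z$, the gap in Lemma 6 equals $\rho^2\operatorname{gap}(z,Gz+b)+O(\rho^3)$. It remains to take $\rho$ small. □

The next system is a circle-valued version of the parity rule of [20]. Let $\xi$ be a family of independent uniform $[-1,1]$ labels on the rooted binary tree, and let $\Xi$ be its probability space. Write $\xi_o$ for the root label and $S_1\xi,S_2\xi$ for the labellings of the two subtrees.

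Let $N_0=\{0,+,-\}\times\Xi$, with the probability measure $\lambda_0$ that weights the three copies equally. For $z=(z_0,z_+,z_-)$, put
$$Y=\xi_o+z_0\circ S_1+z_0\circ S_2,\qquad (Qz)_\pm=40(Y\mp1),\qquad (Qz)_0=Y-z_+-z_- .$$

**Lemma 8.** *Every measurable $z:N_0\to[-1,1]$ satisfies*
$$\|z-\operatorname{clip}Qz\|_1\ge10^{-2},\qquad \operatorname{gap}(z,z-Qz)\ge\gamma:=10^{-4}.$$

*Proof.* Suppose that the first inequality fails. Since $\xi_o$ is independent of the subtrees, both $|Y-1|$ and $|Y+1|$ are at least $1/40$ outside an event of probability at most $1/20$. Outside that event, $\operatorname{clip}(Qz)_\pm=\operatorname{sgn}(Y\mp1)$. Also, the number
$$Y-\operatorname{sgn}(Y-1)-\operatorname{sgn}(Y+1)$$
lies in $[-1,1]$ and equals $Y$ modulo $2$. Thus $f=e^{i\pi z_0}$ satisfies
$$\bigl\|f-e^{i\pi\xi_o}(f\circ S_1)(f\circ S_2)\bigr\|_1\le\frac1{10}+\frac{3\pi}{100}<\frac14 .$$

Let $a_j$ be the $L^1$ norm of the conditional expectation of $f$ given the labels at depth less than $j$. Independence gives $a_0\le1/4$ and $a_{j+1}\le a_j^2+1/4$. Hence $a_j\le1/2$ for all $j$. But martingale convergence gives $a_j\to1$.

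For the second inequality, testing with $z'=\operatorname{clip}Qz$ shows that the gap is at least $\|z-z'\|_2^2$. □

In single-index games, forward and backward gains are tied together, so $Q$ cannot be simulated directly. For them we need a system with a min–max structure.

A *local functional* $\mathcal A$ is a finite sum of terms
$$\int_K\Theta\bigl(\eta(k),z(\sigma^1k),\dots,z(\sigma^rk)\bigr)\,d\lambda',$$
where $\Theta$ is $C^1$, $\eta$ is a bounded measurable vector, and the $\sigma^j$ are admissible. A *min–max problem* is such a functional together with a measurable division of the sites into minimising and maximising ones. Its force is $\nabla\mathcal A$ at the former and $-\nabla\mathcal A$ at the latter. It is *quadratic* if every term is a multiple of $\int(z\circ\sigma^1)(z\circ\sigma^2)\,d\lambda'$ or of $\int z\circ\sigma^1\,d\lambda'$.

**Lemma 9.** *There is a quadratic min–max problem whose gap is bounded away from zero over $|z|\le1$.*

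*Proof. Step 1: a smooth problem.* We adapt a device from the complexity-theoretic construction of [2]. It uses two copies of a hard problem and a range of penalties that absorbs the feedback.

For $x,y:N_0\to[-1,1]$, put
$$H=\int(x-Qx)(x-y)\,d\lambda_0,\qquad D=\tfrac12\|x-y\|^2,$$
where the norm is that of $L^2(\lambda_0)$. Let $C$ be a uniform bound for both gradients of $H$. Put $c_0=\gamma^3/(32C^2)$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[c_0,\infty)$. Divide $[-1,1]$ into 400 equal intervals. Choose smooth $\chi_j:\mathbb R\to[0,1]$ that vanish to the left of the $j$-th interval and equal one to its right.

Let $L$ be large. For each $n\in N_0$ and $1\le j\le400$, take two variables $d,b\in[-L/2,L/2]$. For each such $(n,j)$ and each $t\in[-L,L]$, take a pair of functions $x,y$ as above. Define
$$\hat z(n)=-1+\frac1{200}\sum_j\chi(d(n,j)),\qquad s(n,j)=\chi_j\bigl(Q\hat z(n)\bigr),$$
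$$\mathcal A=\sum_j\int_{N_0}\Bigl[\int_{-L}^L\bigl(sH+(t+b)D\bigr)\,dt-bd\Bigr]d\lambda_0(n).$$
The variables $x,d$ minimise and $y,b$ maximise. The sites are the arguments of these four variables, with the product measures. After rescaling $d$ and $b$, this is a min–max problem on $[-1,1]$.

Suppose that its gap tends to zero along a sequence. Write $o(1)$ for bounded quantities that tend to zero in measure. Test $x$ against $y$ where $t+b>0$, and $y$ against $x$ where $t+b<0$. This gives
$$|t+b|\,\|x-y\|^2\le Cs\|x-y\|+o(1).$$
The set $\{|t+b|<\eta\}$ has measure $O(\eta)$, so
$$\|x-y\|\le\min\{2,\;Cs/|t+b|\}+o(1).$$
Put $\bar H=\int H\,dt$ and $\bar D=\int D\,dt$. With $C'$ independent of $L$, we obtain
$$|\bar H|,\ \bar D\le C'\log L+o(1),\qquad \bar D=o(1)\ \text{ where }s=0. \tag{4}$$

Where $s=1$, test $y$ against $-\operatorname{sgn}(x-Qx)$. By Lemma 8,
$$\gamma-C\|x-y\|-4|t+b|\le o(1).$$
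Thus $\|x-y\|\ge\gamma/(2C)-o(1)$ when $|t+b|\le\gamma/8$. Integrating gives
$$\bar D\ge c_0-o(1)\quad\text{where }s=1. \tag{5}$$

The force on $b$ is $d-\bar D$. The force on $d$ is $B-b$, where $B$ is a finite sum of transfers of bounded multiples of $\bar H$. By (4), $|B|\le C''\log L+o(1)$, with $C''$ independent of $L$. We take $L>4$ so large that $C'\log L$ and $C''\log L$ are both less than $L/4$.

Outside a set of vanishing measure, we may then test $(d,b)$ against $(\bar D,\,B-\operatorname{sgn}(d-\bar D))$. The value of this test is $|d-\bar D|$. Hence $d=\bar D+o(1)$.

By (4) and (5), $\chi(d)=s+o(1)$ wherever $s\in\{0,1\}$. For each $n$, this covers all $j$ except possibly one, whose interval contains $Q\hat z(n)$. Therefore
$$|\hat z-\operatorname{clip}Q\hat z|\le\frac1{200}+o(1),$$
contrary to Lemma 8.

*Step 2: making the problem quadratic.* A positive lower bound on the gap survives uniformly small changes of the force. Approximate each $\Theta$ in $C^1$ by a polynomial. Absorb the positive and negative parts of the coefficients that depend on $\eta$ into the measures.

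Every monomial is a linear combination of powers of linear forms. On a compact interval, the derivative of a power is uniformly approximated by combinations of functions $\operatorname{clip}(at+a')$ with $a\ne0$. We may therefore assume that each term is $\pm\int_K\varphi(\ell)\,d\lambda'$, where $\varphi'=\operatorname{clip}$ and $\ell$ is an affine function of $z\circ\sigma^1,\dots,z\circ\sigma^r$.

Add a copy of $(K,\lambda')$ to the sites, with a new variable $y\in[-1,1]$. Replace the term by
$$\pm\int_K(y\ell-y^2/2)\,d\lambda'.$$
Let $y$ maximise for the sign $+$ and minimise for the sign $-$. In both cases its force is $y-\ell$. If the new gap tends to zero, then $y-\operatorname{clip}\ell\to0$ in $L^2$. The forces at the old sites then differ from the former forces by $o(1)$ in $L^1$. So the former gap tends to zero too, which is impossible. □

*Proof that (ii) implies (iii) in Theorem 2.* Suppose that (iii) fails.

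First let $F$ not be single-index. Lemma 5 gives an effective switch $v$ with an amplifier. Let every site of $N_0$ carry $v$. By Lemma 4(b), formula (3) and gluing, there are links with
$$\bigl(\partial_2R^1(0),\partial_1R^2(0)\bigr)=(a,0)$$
for every real $a$. On each of the three copies of $\Xi$, the linear part of $z-Qz$ is a finite sum of terms $a\,z\circ\sigma$ with $\sigma$ admissible. It is therefore a coupling operator. Lemmas 7 and 8 show that (ii) fails.

Now let $F$ be single-index. We may replace $(h,u)$ by $(-h,-u)$, and no representation satisfies (H) or (O). Hence $\kappa_J$ takes both signs, and there are switches $v_+,v_-$ with
$$\langle u,v_+\rangle\langle w,v_+\rangle>0>\langle u,v_-\rangle\langle w,v_-\rangle .$$
Each of them has an amplifier consisting of one meeting of the terminal alone.

For $v\in\{v_+,v_-\}$, put $\alpha_v=\langle u,v\rangle/\langle w,v\rangle$. For $v,v'\in\{v_+,v_-\}$, the gains of the walk $v,v_+,v'$ are proportional to $(\alpha_v,\alpha_{v'})$. The choice of forms gives either sign to the factor. By (3), there are links with
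$$\bigl(\partial_2R^1(0),\partial_1R^2(0)\bigr)=a(\alpha_v,\alpha_{v'})$$
for every real $a$.

In the problem of Lemma 9, let the minimising sites carry $v_+$ and the maximising sites carry $v_-$. Split each quadratic term according to the switches at its two ends, and use these links. We obtain a coupling operator $G$ and a bounded function $b$ such that
$$Gz+b=\alpha_{v(n)}\nabla\mathcal A(z).$$
This is the min–max force multiplied by a positive function with at most two values. Its gap is therefore bounded away from zero. By Lemma 7, (ii) fails. □

The two theorems settle the standard examples.

**Corollary 1.** *(a) With two actions, every economy has an equilibrium if and only if $F_2-F_1$ is a nondecreasing or a nonincreasing function of $m_2$. Fuzzy equilibria always exist at every level.*

*(b) For the coordination game $F(m)=-m$ with three actions, fuzzy equilibria always exist at every level, but some economy has no equilibrium.*

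*(c) Consider rock–paper–scissors, $F_a(m)=l\,m_{a+1}-k\,m_{a-1}$ for $a\in\mathbb Z/3$, with gain $k>0$ and loss $l>0$. If $k\ge l$, every economy has an equilibrium. If $k<l$, some economy has mean regret bounded away from zero.*

*Proof.* Part (a) follows from the definitions, since every two-action game has a potential.

The game in (b) has a potential, and its form $J$ is negative definite of rank two. The closed walk through $e_1-e_2$, $e_2-e_3$ and $e_3-e_1$ has forward gain $-1$.

In (c), $J(y,y)=(k-l)|y|^2/2$, so the game is monotone for $k\ge l$. For $k<l$, the form is negative definite, of rank two and not symmetric. With $v_a=e_{a+1}-e_a$, we have
$$J(v_1,v_2)+J(v_1,v_3)=-J(v_1,v_1)>0.$$
By cyclic symmetry, one of the two closed walks through $v_1,v_2,v_3$ has negative forward gain. □

## 4. RANDOM VARIATIONAL INEQUALITIES

Let $C\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $G:C\to\mathbb R^d$ be continuous. The *data* consist of agents, states and information as in Section 3.1, together with

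1. a bounded $\mathcal G$-measurable map $\theta$ into $\mathbb R^d$;
2. a $\mathcal G$-measurable correspondence $K$ with nonempty closed convex values in $C$, for example a cut of a random fuzzy constraint mapping.

A *solution* is a $\mathcal G$-measurable selection $x$ of $K$ such that, a.e.,
$$\bigl\langle\theta+\mathbb E[G(\bar x)\mid\mathcal G],\,y-x\bigr\rangle\ge0\quad\text{for all }y\in K(t,\omega). \tag{6}$$

**Theorem 3.** *Problem (6) has a solution for all data if and only if $G$ is monotone, or*
$$G(y)=G^0-h(\langle w,y\rangle)\,w$$
*for some $G^0,w\in\mathbb R^d$ and some continuous nondecreasing $h$.*

*Proof.* If $G$ is monotone, Theorem A applies as in Step 1 of Section 3.2.

In the second case, let $\phi(q)$ be the largest value of $\langle w,y\rangle$ among the minimisers of $\langle\theta-qw,y\rangle$ on $K$. It is jointly measurable, bounded and nondecreasing in $q$. Theorem B gives a $\mathcal G$-measurable $\xi$ with $\xi=\phi(\mathbb E[h(\bar\xi)\mid\mathcal G])$. A measurable minimiser $x$ with $\langle w,x\rangle=\xi$ solves (6).

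Conversely, suppose that (6) is always solvable. For a finite $A\subset C$, define the game
$$F^A_a(m)=\Bigl\langle G\Bigl(\sum_{b\in A}m_bb\Bigr),a\Bigr\rangle.$$
An economy over $F^A$ whose menus have at most two actions is an instance of (6). Indeed, take $K=\operatorname{co}X$, and note that a private cost on two points is linear up to a constant. The counterexamples for Theorem 1 are of this kind. Hence every $F^A$ belongs to one of its three classes.

Define forms $J$ on $\mathbb R^d$ by smoothing $G$ in the interior of $C$, as in Section 2. Suppose that $G$ is not monotone. Then $J_0(v_0,v_0)<0$ for some $J_0$ and $v_0$.

Take any form $J$ and nonzero vectors $v,v'$. Choose $A$ so that the interior of its convex hull contains the supports defining $J_0$ and $J$, and so that each of $v_0,v,v'$ is parallel to a difference of points of $A$. In a monotone game, and under (H) and (O) together, the cost of a switch is nondecreasing in its own direction. This fails for $v_0$, so $F^A$ is supermodular.

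The corresponding directional monotonicity properties pass to $G$ on the interior of $\operatorname{co}A$. Therefore the closed walks $v_0,v,v_0$ and $v_0,v,v',v_0$ have nonnegative forward gains. With $u=J_0(v_0,\cdot)$ and $w=J_0(\cdot,v_0)$, this says
$$\langle u,v\rangle\langle w,v\rangle\ge0,\qquad \langle u,v\rangle\,J(v,v')\,\langle w,v'\rangle\le0$$
for all $v,v'$ and $J$.

Since $\langle u,v_0\rangle=\langle w,v_0\rangle\ne0$, the first inequality gives $u=w$. The second then gives $J=-\kappa_J\,w\otimes w$ with $\kappa_J\ge0$. The argument of Lemma 1(c) yields the stated form of $G$. □

## 5. APPENDIX

We collect here the classical results on which the proofs rely.

**Theorem A** (Browder [3]; also due to Hartman and Stampacchia). *Let $S$ be a nonempty closed bounded convex subset of a Hilbert space, and let $g$ be a continuous monotone map from $S$ into the space. Then some $x\in S$ satisfies $\langle g(x),y-x\rangle\ge0$ for all $y\in S$.*

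**Theorem B** (Tarski [21]). *An order-preserving map of a nonempty complete lattice into itself has a fixed point.*

**Theorem C** (Ekeland [7]). *Let $V$ be real-valued, continuous and bounded below on a nonempty complete metric space $(S,d)$. For every $\varepsilon>0$, some $x$ satisfies $V(y)\ge V(x)-\varepsilon d(x,y)$ for all $y$.*

**Theorem D** (Moreau [15]). *Let $H$ be a continuous convex function on a Hilbert space, and let $L>0$. The function*
$$H_L(\zeta)=\min_\xi\Bigl\{H(\xi)+\frac{\|\zeta-\xi\|^2}{2L}\Bigr\}$$
*is continuously differentiable. Its gradient is $(\zeta-\xi)/L\in\partial H(\xi)$, where $\xi$ is the unique minimiser.*

**Theorem E** (Fiedler and Pták [8]). *Let $B$ be a P-matrix, that is, a real square matrix whose principal minors are all positive. For every $y\ne0$ there is an index $i$ with $y_i(By)_i>0$.*

## REFERENCES

[1] Ł. Balbus, P. Dziewulski, K. Reffett, Ł. Woźny, Differential information in large games with strategic complementarities, Econom. Theory 59 (2015).

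[2] M. Bernasconi, M. Castiglioni, The complexity of min-max optimization with product constraints, preprint (2026).

[3] F. E. Browder, Nonlinear monotone operators and convex sets in Banach spaces, Bull. Amer. Math. Soc. 71 (1965).

[4] G. Debreu, A social equilibrium existence theorem, Proc. Natl. Acad. Sci. USA 38 (1952).

[5] P. Dubey, O. Haimanko, A. Zapechelnyuk, Strategic complements and substitutes, and potential games, Games Econom. Behav. 54 (2006).

[6] E. Einy, O. Haimanko, Equilibrium existence in games with a concave Bayesian potential, Games Econom. Behav. 123 (2020).

[7] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974).

[8] M. Fiedler, V. Pták, On matrices with non-positive off-diagonal elements and positive principal minors, Czechoslovak Math. J. 12 (1962).

[9] F. Harary, On the notion of balance of a signed graph, Michigan Math. J. 2 (1953).

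[10] Z. Hellman, A game with no Bayesian approximate equilibria, J. Econom. Theory 153 (2014).

[11] Z. Hellman, Y. J. Levy, Bayesian games with a continuum of states, Theor. Econ. 12 (2017).

[12] R. Jacobovic, Y. J. Levy, E. Solan, Bayesian games with nested information, arXiv:2402.14450.

[13] P. Milgrom, R. Weber, Distributional strategies for games with incomplete information, Math. Oper. Res. 10 (1985).

[14] M. Miyashita, T. Ui, On the Pettis integral approach to large population games, arXiv:2403.17605.

[15] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965).

[16] M. Patriche, Bayesian abstract fuzzy economies, random quasi-variational inequalities with random fuzzy mappings and random fixed point theorems, arXiv preprint (2013).

[17] W. H. Sandholm, Population Games and Evolutionary Dynamics, MIT Press, 2010.

[18] D. Schmeidler, Equilibrium points of nonatomic games, J. Stat. Phys. 7 (1973).

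[19] R. S. Simon, Games of incomplete information, ergodic theory, and the measurability of equilibria, Israel J. Math. 138 (2003).

[20] R. S. Simon, G. Tomkowicz, A Bayesian game without ε-equilibria, Israel J. Math. 227 (2018); arXiv:1702.02090.

[21] A. Tarski, A lattice-theoretical fixpoint theorem and its applications, Pacific J. Math. 5 (1955).

[22] T. Ui, Bayesian Nash equilibrium and variational inequalities, J. Math. Econom. 63 (2016).

[23] T. Van Zandt, Interim Bayesian Nash equilibrium on universal type spaces for supermodular games, J. Econom. Theory 145 (2010).

[24] N. C. Yannelis, Debreu's social equilibrium theorem with asymmetric information and a continuum of agents, Econom. Theory 38 (2009).

[25] M. Yor, Tsirel'son's equation in discrete time, Probab. Theory Related Fields 91 (1992).
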